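# The Student ensemble with barely enough data: Maximum Likelihood spectrum and optimal Kullback-Leibler entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations the Maximum Likelihood Estimator needs in order to remove volatility noise from a Student correlation matrix. For $N$ variables, tail index $\mu$ and $T=N+k$ observations, an exact duality reduces the likelihood equation from dimension $N$ to dimension $k$. We obtain the limiting density of states for every fixed $k$ and find a transition at $k=\mu$. The integrated tail decays as $\lambda^{-\mu/2}$ below the transition, as $\lambda^{-\mu}$ at the transition, and exponentially above it. For $T/N\to1$, the Marčenko-Pastur law holds if and only if $k\to\infty$, and spurious outliers disappear at $k\simeq2\log N/(1-\log2)$. We also determine the smallest Kullback-Leibler entropy that an equivariant estimator can reach at fixed $k$. It lies strictly between the Gaussian and Maximum Likelihood values, and is attained by explicit Bessel weights.

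## I. Introduction

A correlation matrix of $N$ stocks measured over $T$ days is noisy for two reasons: the ratio $Q=T/N$ is finite, and some days are much more volatile than others. Biroli, Bouchaud and Potters [1] studied both effects in the Student ensemble, where the vector of returns on day $t$ is
$$r^t=\sigma_t\sqrt C\,\eta^t,\qquad \sigma_t^2=\mu/\zeta_t. \tag{1}$$
The $\eta^t$ are standard Gaussian vectors of $\mathbb R^N$, the $\zeta_t$ are $\chi^2_\mu$ variables, all are independent, and $\mu>0$ is fixed. (We normalize $C$ as the scatter matrix, which differs from the covariance by a constant factor.)

The Pearson estimator $T^{-1}\sum_tr^tr^{t\top}$ has a density of states (DOS) with a power-law tail, called Wishart-Student in [1]. The Maximum Likelihood Estimator (MLE) is the solution of
$$E^*=\frac1T\sum_tw_t\,r^tr^{t\top},\qquad w_t=\frac{N+\mu}{\mu+r^{t\top}E^{*-1}r^t}, \tag{2}$$
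which almost surely exists and is unique for all $T\ge N$ [2]. It was argued in [1] that for $Q>1$ the weights $w_t$ cancel the volatility completely. The MLE then has the Marčenko-Pastur DOS, and the same Kullback-Leibler entropy as for Gaussian data.

These two densities remain different as $Q\to1$. At $T=N$, however, the solution of (2) is $w_t=1$, and the two estimators are the same matrix. The whole benefit of Maximum Likelihood must therefore be acquired while the surplus $k=T-N$ is still negligible compared with $N$. How many extra days does it take, and what is the spectrum in the meantime?

We answer this question exactly. The power-law tail is destroyed as soon as $k>\mu$, however large $N$ is. For the value $\mu\approx3.85$ fitted to stock returns in [1], this means four days. The bulk becomes Marčenko-Pastur when $k\to\infty$, and the last outlier is absorbed at $k\simeq6.52\log N$. We then ask whether another estimator could use the $k$ extra days better, and solve this problem among all estimators that are equivariant under linear changes of variables.

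The Pearson spectrum has been studied rigorously in [3, 4]. For Tyler's estimator, a close relative of (2), the Marčenko-Pastur law was conjectured in [5] and proved in [6], with a gap repaired in [7]. Maronna's estimators with a fixed weight function are treated in [7, 8]. These results on robust estimators all require $T-N$ to be at least proportional to $N$. At the opposite end, it is known that equivariant estimators reduce to Pearson's when there is no surplus [9]. It is also known that the breakdown point of (2) is $1/(N+\mu)$ [10]. Our threshold $k=\mu$ is where a single day crosses this fraction of the sample, which explains its location but does not give the spectrum. Our main tool, replacing a subspace by its orthogonal complement, is classical in geometry as Gale duality [11].

## II. Maximum Likelihood matrices close to $Q=1$

The weights in (2) are unchanged when all the $r^t$ are multiplied by the same invertible matrix. We can thus take $C=1$; for general $C$, our statements concern the eigenvalues of $C^{-1}E^*$. Any weighted estimator then reads
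$$E=\frac1T\sum_tv_t\,\eta^t\eta^{t\top},\qquad v_t=w_t\sigma_t^2, \tag{3}$$
and we call the $v_t$ its *effective variances*.

Throughout, $N\to\infty$ with $T/N\to1$. Limits are in probability, and "w.h.p." means with probability tending to one. Brackets denote expectations and a bar denotes the average over $t$. Eigenvalues $\lambda_j$ and order statistics $v_{(j)}$ are in decreasing order. We write $W$ for a standard $N\times N$ Wishart matrix with $T$ degrees of freedom, and use four standard facts.

**(a)** If $A\succeq0$ is independent of $W$ and its DOS converges to the law of a variable $v$, then the DOS of $W^{1/2}AW^{1/2}/T$ converges to the law $\rho_v$ whose resolvent $G(z)=\int\rho_v(d\lambda)/(z-\lambda)$ solves [12]
$$z=\frac1G+\Big\langle\frac v{1-vG}\Big\rangle. \tag{4}$$
For $v=1$ this is the Marčenko-Pastur law $\rho_{MP}$ on $[0,4]$.

**(b)** For $n\le N$, all singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [13].

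**(c)** If $U$ is $N\times T$ with orthonormal rows and $V=\mathrm{diag}(v_t)$, then $v_{(j+k)}\le\lambda_j(UVU^\top)\le v_{(j)}$ (Cauchy interlacing).

**(d)** $N^{-1}\log\det(W/T)\to-1$, since $\det W$ is a product of independent $\chi^2_T,\dots,\chi^2_{k+1}$ variables [14].

### A. A dual problem in dimension $k$

Let $X$ be the matrix with columns $\eta^t$, and let $h_t$ be the $t$-th diagonal element of the orthogonal projector onto the row space of $XV^{1/2}$. For the estimator (3) we have $Th_t=w_t\,r^{t\top}E^{-1}r^t$ and $\mu w_t=\zeta_tv_t$. Hence (2) is equivalent to
$$T(1-h_t)=k-\mu+\zeta_tv_t\qquad\text{for all }t. \tag{5}$$
Summing over $t$ gives $\overline{\zeta v}=\mu$. For $k=0$ we have $h_t=1$, so $v_t=\mu/\zeta_t$, which is the Pearson estimator.

For $k\ge1$, the polar decomposition of a Gaussian matrix [14] lets us construct $X$ from its kernel. Draw a standard Gaussian $k\times T$ matrix $Y$ with columns $y_t$. Let the rows of $U$ be a uniformly random orthonormal basis of $\ker Y$, draw $W$ independently, and set
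$$X=W^{1/2}U.$$
The $\zeta_t$ are independent of all these matrices.

The orthogonal complement of the row space of $XV^{1/2}$ is the row space of $YV^{-1/2}$. Computing $1-h_t$ from this complement turns (5) into
$$v_t\,(k-\mu+\zeta_tv_t)=y_t^\top By_t,\qquad B^{-1}=\frac1T\sum_t\frac{y_ty_t^\top}{v_t}. \tag{6}$$
To solve the quadratic equation, introduce for $q>0$
$$a(q)=\tfrac12\Big[\mu-k+\sqrt{(\mu-k)^2+4q}\Big],\qquad b(q)=a(q)+k-\mu.$$
Both functions are positive and strictly increasing, and $ab=q$. In particular,
$$0<\frac{d\log a}{d\log q}<1. \tag{7}$$
With $z_t=\sqrt{\zeta_t}\,y_t$, Eq. (6) becomes
$$\mu w_t=\zeta_tv_t=a(z_t^\top Bz_t),\qquad B^{-1}=\frac1T\sum_t\frac{z_tz_t^\top}{a(z_t^\top Bz_t)}. \tag{8}$$
Every step is reversible, so any solution $B\succ0$ of (8) yields the MLE. The unknown is now a $k\times k$ matrix, fitted to $T$ independent vectors $z_t$. Moreover, the $v_t$ do not depend on $W$, so that
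$$E^*=\frac1TW^{1/2}AW^{1/2},\qquad A=UVU^\top\ \text{independent of }W. \tag{9}$$

### B. Density of states

Fix $k\ge1$, and let $\xi\sim\chi^2_k$ and $\zeta\sim\chi^2_\mu$ be independent. As $c$ runs over $(0,\infty)$, the mean $\langle a(c\xi\zeta)\rangle$ increases continuously from $\max(0,\mu-k)$ to infinity. There is therefore a unique $c$ for which it equals $\mu$. Equivalently, $\langle b(c\xi\zeta)\rangle=k$, or
$$\Big\langle\sqrt{(k-\mu)^2+4c\,\xi\zeta}\Big\rangle=k+\mu. \tag{10}$$
We define
$$v=\frac{\mu-k+\sqrt{(k-\mu)^2+4c\,\xi\zeta}}{2\zeta}, \tag{11}$$
and $v=\mu/\zeta$ for $k=0$.

**Result 1.** *For fixed $k$, there are independent copies $v_t^0$ of $v$ such that the effective variances of the MLE satisfy*
$$\max_t|\log(v_t/v_t^0)|\to0. \tag{12}$$
*The DOS of $E^*$ converges to the law $\rho_{\mu,k}=\rho_v$ given by (4).*

For $k=0$, (12) holds with $v_t^0=v_t$. For $k\ge1$ we show that $B\to c\,1$, using the geodesic convexity familiar for such estimators [15]. Write $B=ce^H$ with $H$ symmetric, and choose $\phi$ with $\phi'(u)=b(e^u)$. This function is increasing and strictly convex. The solutions of (8) are the critical points of
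$$L_T(H)=\frac1T\sum_t\Big[\phi\big(\log(c\,z_t^\top e^Hz_t)\big)-\phi\big(\log(c|z_t|^2)\big)\Big]-\mathrm{Tr}\,H.$$
Each term of the sum is continuous in $H$ and bounded by $\|H\|\,b(ce^{\|H\|}|z_t|^2)$. This bound is integrable, because $b(q)\le|k-\mu|+\sqrt q$. By the uniform law of large numbers, $L_T$ converges uniformly on balls to its expectation $L$, which is continuous.

Take $H\ne0$. The function $s\mapsto\log z^\top e^{sH}z$ is convex, analytic and almost surely non-constant. Therefore $s\mapsto L(sH)$ is strictly convex. Since $z_t$ is isotropic and $|z_t|^2$ has the law of $\xi\zeta$, the derivative at $s=0$ is
$$\Big(\frac{\langle b(c\xi\zeta)\rangle}k-1\Big)\mathrm{Tr}\,H=0.$$
It follows that $L(H)>L(0)=0$. For any $\epsilon>0$, w.h.p. $L_T$ is thus positive on the sphere $\|H\|=\epsilon$, while $L_T(0)=0$. It has a local minimum inside the sphere, which gives the MLE by uniqueness. Hence $\|H\|\to0$.

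Now set $v_t^0=a(c|z_t|^2)/\zeta_t$. By (7) and (8), the left side of (12) is at most $\|H\|$. By (c), the DOS of $A$ converges to the law of $v$. Applying (a) to (9) completes the proof.

The Gaussian variable $\xi$ in (11) is a new source of noise, created by the estimator itself. It enters on the same footing as the volatility. Indeed, (10) is symmetric in $k$ and $\mu$, and $v=a/\zeta=c\xi/b$. Allowing real $k>0$ in (10) and (11), we see that *exchanging the surplus $k$ with the tail index $\mu$ maps $v$ to $c/v$*. At the self-dual point $k=\mu$,
$$v=\sqrt{c\,\xi/\zeta},\qquad\sqrt c=\frac\mu2\,\frac{\Gamma(\frac\mu2)^2}{\Gamma(\frac{\mu+1}2)^2}. \tag{13}$$

### C. Tails and largest eigenvalue

The self-dual point is also a transition point. Let $\mathcal N(\lambda)=\rho_{\mu,k}((\lambda,\infty))$ be the integrated tail.

**Result 2.** *For fixed $k\geq 0$ and $\lambda\to\infty$,*
$$
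\begin{aligned}
k<\mu:&\qquad \mathcal N(\lambda)\sim\frac1{\Gamma(1+\frac\mu2)}\Big(\frac{\mu-k}{2\lambda}\Big)^{\mu/2},\\
k=\mu:&\qquad \mathcal N(\lambda)\sim\frac{\Gamma(\mu)}{\Gamma(\frac\mu2)\Gamma(1+\frac\mu2)}\Big(\frac{\sqrt c}\lambda\Big)^{\mu},\\
k>\mu:&\qquad \log\mathcal N(\lambda)\sim-\frac{k-\mu}{2c}\,\lambda.
\end{aligned}\tag{14}
$$
*In the first two cases $N\mathcal N(\lambda_1)$ converges in law to a unit exponential variable. Thus $\lambda_1$ has a Fréchet limit on the scale $N^{2/\mu}$ or $N^{1/\mu}$, respectively. In the third case, $\lambda_1/\log N\to2c/(k-\mu)$.*

We first check (14) with $P(v>\lambda)$ in place of $\mathcal N(\lambda)$. The event $v>\lambda$ is
$$\zeta\lambda^2+(k-\mu)\lambda<c\,\xi.$$
We have $P(\zeta<u)\le(u/2)^{\mu/2}/\Gamma(1+\mu/2)$, with asymptotic equality as $u\to0$. Conditioning on $\xi$ and using dominated convergence gives the first two lines. For $k>\mu$,
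$$P(\zeta<\lambda^{-2})\,P\big(c\xi>(k-\mu)\lambda+1\big)\le P(v>\lambda)\le P\big(c\xi>(k-\mu)\lambda\big),$$
which gives the third.

Next we compare the eigenvalues with the effective variances. Fix a small $\epsilon$ and put $\gamma=4\sqrt{\epsilon\log(e/\epsilon)}$. By (b) and a union bound, w.h.p. *every* submatrix formed by at most $\epsilon T$ columns of $X/\sqrt T$ has its singular values in $[1-\gamma,1+\gamma]$. Also $\|X\|^2\le5T$ w.h.p.

By (12), we can choose $\ell$ such that w.h.p. fewer than $\epsilon T$ days have $v_t>\ell$. The other days contribute to (3) a positive matrix of norm at most $5\ell$. Weyl's inequality then gives
$$(1-\gamma)^2v_{(j)}\le\lambda_j\le(1+\gamma)^2v_{(j)}+5\ell\qquad\text{whenever }v_{(j)}>\ell, \tag{15}$$
and $\lambda_j\le5\ell$ for the remaining $j$.

Count eigenvalues in (15) and let $N\to\infty$. For every $\delta>0$ and all sufficiently large $\lambda$, we obtain
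$$P(v>(1+\delta)\lambda)\le\mathcal N(\lambda)\le P(v>(1-\delta)\lambda).$$
This proves (14). Equations (12) and (15) also give $\lambda_1/\max_tv_t^0\to1$, so the statements on $\lambda_1$ are the usual ones for a maximum of independent variables.

The first extra days thus leave the exponent of the Wishart-Student tail unchanged, and multiply its amplitude by $(1-k/\mu)^{\mu/2}$. When this amplitude vanishes the exponent doubles, and beyond that point no power law is left.

### D. Return to the Marčenko-Pastur law

Every $\rho_{\mu,k}$ has unbounded support, so a bounded surplus never produces $\rho_{MP}$. Any diverging surplus does.

**Result 3.** *Let $k/N\to0$. The DOS of $E^*$ converges to $\rho_{MP}$ if and only if $k\to\infty$. Suppose that $k\to\infty$ and $k/\log N\to\alpha\in[0,\infty]$, and define $\beta\in[1,\infty]$ by $\beta-1-\log\beta=2/\alpha$. Then*
$$\lambda_1\to\begin{cases}4,&\alpha\ge2/(1-\log2),\\[2pt] \beta^2/(\beta-1)>4,&\alpha<2/(1-\log2),\end{cases} \tag{16}$$
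*where the limit is infinite for $\alpha=0$.*

If $k\not\to\infty$, it is constant along a subsequence, and Results 1 and 2 exclude $\rho_{MP}$. From now on, let $k\to\infty$.

*The bulk.* Let $\Lambda$ be the largest eigenvalue of $B$, with unit eigenvector $e$. Write $B=\Lambda(1-J)$, where $0\preceq J\prec1$, and put
$$\xi_t=|y_t|^2,\qquad\theta_t=\sqrt k\,y_t/|y_t|,\qquad g_t=\theta_t^\top J\theta_t/k.$$
The first equation in (6) reads
$$v_t\,(k-\mu+\zeta_tv_t)=\Lambda\xi_t(1-g_t). \tag{17}$$
It implies $1/v_t\ge(k-\mu)(1+g_t)/(\Lambda\xi_t)$. Inserting this into $e^\top B^{-1}e=1/\Lambda$ gives
$$\frac k{k-\mu}\ge\overline{(e\cdot\theta)^2}+\overline{(e\cdot\theta)^2g}. \tag{18}$$

The $\theta_t$ are independent and uniform on a sphere, and $k/T\to0$. Two standard uniform estimates therefore apply [16]:

- The sample covariance satisfies $\|\overline{\theta\theta^\top}-1\|\to0$.
- There is an absolute $\delta>0$ such that, w.h.p., every slab $\{|e'\cdot\theta|\le\delta\}$ with $|e'|=1$ contains at most $T/4$ of the points. Indeed, each slab has probability below $1/8$ for small $\delta$, and slabs have VC dimension $O(k)$. This is the small-ball argument of [17].

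The second estimate gives $\overline{(e\cdot\theta)^2(e'\cdot\theta)^2}\ge\delta^4/2$ simultaneously for all unit vectors $e,e'$. Expanding $J$ in its eigenvectors, the last term of (18) is at least $\delta^4\,\mathrm{Tr}J/(2k)$. The other two terms tend to $1$. Hence $\mathrm{Tr}J/k\to0$, and the first estimate then gives $\overline g\to0$.

We also have $\overline{\zeta v}/k=\mu/k\to0$ and $\overline{|\xi/k-1|}\to0$. By (17), $v_t/\Lambda\to1$ outside a vanishing fraction of days. Furthermore,
$$v_t/\Lambda\le\xi_t/(k-\mu), \tag{19}$$
so $\overline{(v/\Lambda)^4}$ is bounded in probability, and therefore $\overline{(v/\Lambda-1)^2}\to0$. By Cauchy-Schwarz, $\mu/\Lambda=\overline{\zeta v}/\Lambda\to\mu$, that is, $\Lambda\to1$. By (c), the DOS of $A$ converges to a unit mass at $1$, and (a) gives $\rho_{MP}$.

*The largest effective variance.* For $x>1$, Cramér's theorem gives
$$P(\xi_t>kx)=\exp\big[-\tfrac k2(x-1-\log x+o(1))\big].$$
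With (19) and a union bound, $\max_tv_t\le\beta+o(1)$. If $\alpha=\infty$, then $\beta=1$ and the reverse bound follows from the bulk.

If $\alpha<\infty$, take $1<x<\beta$. The set of days with $\xi_t>kx$ and $\zeta_t\le1$ has w.h.p. at least a positive power of $N$ elements, which is much more than $k$. This set is independent of the directions $\theta_t$, so the covariance estimate above also holds on it. It therefore contains a day with $g_t\le2\,\mathrm{Tr}J/k\to0$. For this day, (17) gives $v_t\ge x-o(1)$. Thus $\max_tv_t\to\beta$.

Let $u_t$ be the $t$-th column of $U$. Then $\max_tv_t|u_t|^2\le\|A\|\le\max_tv_t$. W.h.p. we also have, uniformly in $t$,
$$1-|u_t|^2=y_t^\top(YY^\top)^{-1}y_t\le2\xi_t/T\to0.$$
Hence $\|A\|\to\beta$.

*The largest eigenvalue.* In (9), $\lambda_1$ is increasing in $A$, and $W$ is rotation invariant. We can therefore compare $A$, in its eigenbasis, with deterministic matrices.

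For the upper bound, with $\beta<\infty$, use a matrix with a fraction $\epsilon$ of eigenvalues equal to $\beta+\epsilon$ and the rest equal to $1+\epsilon$. For such a two-atom spectrum $\nu$, the largest sample eigenvalue converges to [18]
$$\inf_{x>\beta+\epsilon}x\Big(1+\int\frac{t\,\nu(dt)}{x-t}\Big).$$
Letting $\epsilon\to0$ gives $\lambda_1\le\inf_{x>\beta}x^2/(x-1)+o(1)$. This is the value in (16), since $\alpha=2/(1-\log2)$ corresponds to $\beta=2$.

The lower bound $4$ follows from the DOS. If $\beta>2$, take $2<x<\beta$. W.h.p. $A$ dominates $(1-\epsilon)\,\mathrm{diag}(x,1,\dots,1,0,\dots,0)$, with a fraction $\epsilon$ of zeros. A single spike $x>1+\sqrt y$ at aspect ratio $y$ produces the sample eigenvalue $x+yx/(x-1)$ [19], and here $y=1-\epsilon$. Letting $\epsilon\to0$ and $x\to\beta$ proves (16).

## III. Kullback-Leibler entropy

Tumminello, Lillo and Mantegna [20] proposed the Kullback-Leibler entropy as a benchmark for estimated correlation matrices. Its large-$N$ form for Student variables, obtained in [1], is
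$$S(E;C)=\frac N2\log\frac{\mathrm{Tr}\,C^{-1}E}N-\frac12\log\det C^{-1}E. \tag{20}$$
We take (20) as our definition. It is nonnegative and does not depend on the normalization of $E$. For Gaussian data at $Q=1$, fact (d) gives $S/N\to1/2$. In this section $k$ is fixed.

### A. Weighted estimators

Consider any estimator (3) whose effective variances satisfy (12), for independent copies $v_t^0$ of some variable $v$ with $\langle|\log v|\rangle<\infty$. No independence from $X$ is needed.

Since $|\eta^t|^2/N\to1$ uniformly in $t$, we have $\mathrm{Tr}\,E/N\to\langle v\rangle$. Next, $\det E=\det(W/T)\det(UVU^\top)$. By (c),
$$\Big|\log\det(UVU^\top)-\sum_t\log v_t\Big|\le k\max_t|\log v_t|=o(T).$$
Together with (d), this gives
$$\frac{S(E;C)}N\to\frac{1+\Delta[v]}2,\qquad\Delta[v]=\log\langle v\rangle-\langle\log v\rangle\in[0,\infty]. \tag{21}$$

For the MLE, $\log v$ is integrable by (7), and we write $\Delta_{\mu,k}$ for $\Delta[v]$. With $\psi$ the digamma function and $\mu>2$, Eqs. (11) and (13) give
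$$\Delta_{\mu,0}=\psi(\tfrac\mu2)-\log(\tfrac\mu2-1),\qquad\Delta_{\mu,\mu}=\log\frac{\Gamma(\frac{\mu+1}2)\Gamma(\frac{\mu-1}2)}{\Gamma(\frac\mu2)^2}.$$
For $k>\mu$, use $v=c\xi/b$ with $b>k-\mu$ and $\langle b\rangle=k$. Jensen's inequality gives
$$\Delta_{\mu,k}\le\log\frac k{k-\mu}+\log\frac k2-\psi(\tfrac k2)=O(1/k). \tag{22}$$
The resulting limits of $S/N$ are shown below. Most of the excess over the Gaussian value is removed by the first $\mu$ extra days.

| | $k=0$ | $k=\mu$ | $k\to\infty$ |
|---|---|---|---|
| $\mu=3$ | 0.865 | 0.621 | 0.5 |
| $\mu=4$ | 0.711 | 0.582 | 0.5 |
| $\mu=5$ | 0.649 | 0.562 | 0.5 |

### B. The best equivariant estimator

Is the remaining excess a defect of Maximum Likelihood? Let $R$ be the matrix with columns $r^t$. We call a measurable, positive definite estimator *equivariant* if $\widehat E(\Omega R)=\Omega\widehat E(R)\Omega^\top$ for every invertible $\Omega$. Such an estimator treats all portfolios alike, and its entropy has a law independent of $C$. It need not be of the weighted form (3).

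Fix $k\ge1$ and put $p=(\mu-k)/2$. Let $Z$ be the matrix with columns $z_t$. Given $Z$, the $\zeta_t$ are independent, with densities proportional to $\zeta^{p-1}e^{-\zeta/2-q/(2\zeta)}$ at $q=|z_t|^2$. The conditional mean of $1/\zeta_t$ is thus a ratio of modified Bessel functions,
$$M(q)=\frac{\mathsf K_{p-1}(\sqrt q)}{\sqrt q\,\mathsf K_p(\sqrt q)}.$$
From the weights $w_t$ of the MLE we build the equivariant estimator
$$\widetilde E=\frac1T\sum_t\frac{r^tr^{t\top}}{\mu M(q_t)},\qquad q_t=\frac{\mu w_t(\mu w_t+k-\mu)}c. \tag{23}$$

**Result 4.** *Let $\widetilde\Delta=\langle\log[\zeta M(\xi\zeta)]\rangle$. Then $0<\widetilde\Delta<\Delta_{\mu,k}$, and $S(\widetilde E;C)/N\to(1+\widetilde\Delta)/2$. For every sequence of equivariant estimators and every $\epsilon>0$, w.h.p.*
$$\frac{S(\widehat E;C)}N\ge\frac{1+\widetilde\Delta}2-\epsilon. \tag{24}$$
*Moreover, no sequence of equivariant estimators has a DOS converging to $\rho_{MP}$.*

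#### 1. The Bessel weights

Differentiating the conditional density with respect to $q$ gives
$$M'=-\tfrac12\mathrm{Var}(1/\zeta\mid q)\le0.$$
The same computation for $\xi=q/\zeta$, whose conditional density is proportional to $\xi^{-p-1}e^{-\xi/2-q/(2\xi)}$, gives
$$(qM)'=-\tfrac12\mathrm{Cov}(\xi,1/\xi\mid q)\ge0.$$
Hence $\log M$ is 1-Lipschitz as a function of $\log q$.

By (8), $q_t=z_t^\top e^Hz_t$, and $\|H\|\to0$. The effective variances of $\widetilde E$ therefore satisfy (12) with the independent, identically distributed variables
$$\tilde v_t=\frac1{\zeta_tM(|z_t|^2)},\qquad\langle\tilde v_t\mid Z\rangle=1.$$
Their logarithm is integrable by the Lipschitz bound. Equation (21) gives the entropy of $\widetilde E$, with $\widetilde\Delta=\Delta[\tilde v]$. This number is positive because $\tilde v$ is not constant.

For the MLE, $v=\tilde v\,\omega$, where $\omega=a(cq)M(q)$ depends only on $q=|z|^2$. Thus $\langle v\rangle=\langle\omega\rangle$, and
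$$\Delta_{\mu,k}=\widetilde\Delta+\Delta[\omega].$$
To obtain a strict inequality, we must show that $\omega$ is not constant. Integration by parts in the conditional density gives $q\langle\zeta^{-2}\mid q\rangle+2(p-1)M=1$, that is,
$$q(M^2-2M')+2(p-1)M=1.$$
If $\omega$ were constant, substituting $M=\omega/a$ and $cq=a(a-2p)$ would give the rational identity in $a$
$$\frac{\omega^2}c(a-2p)+\omega\,\frac{a-2p}{a-p}+2(p-1)\omega=a.$$
The pole at $a=p$ forces $p=0$. The constant term then forces $\omega=0$, which is impossible.

#### 2. The lower bound

The idea is that an equivariant estimator learns about the volatilities only through $Z$. Put
$$\Sigma=\mathrm{diag}(\sigma_t),\qquad D=\mathrm{diag}\big(\mu M(|z_t|^2)\big),\qquad\widetilde V=\mathrm{diag}(\tilde v_t),$$
so that $\Sigma^2=D\widetilde V$. The data are $R=W^{1/2}U\Sigma$, and the row space of $U\Sigma$ is $\ker Z$.

Choose, as a function of $Z$, an $N\times T$ matrix $O$ with orthonormal rows such that $OD^{1/2}$ also has row space $\ker Z$. Then $U\Sigma=\Omega OD^{1/2}$ for some invertible $\Omega$. The identity $UU^\top=1$ gives
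$$\Omega^\top\Omega=K:=(O\widetilde V^{-1}O^\top)^{-1}.$$
By equivariance,
$$\widehat E=\frac1TW^{1/2}AW^{1/2},\qquad A=\Omega F\Omega^\top,\qquad F=T\,\widehat E(OD^{1/2}). \tag{25}$$
Here $F$ depends only on $Z$. The matrix $A$ is independent of $W$ and has the eigenvalues of $FK$.

Given $A$, the trace of $\widehat E$ has mean $\mathrm{Tr}A$ and variance at most $2(\mathrm{Tr}A)^2/T$. By (c), $N^{-1}\log\det K\to\langle\log\tilde v\rangle=-\widetilde\Delta$. Using (d), we obtain
$$\frac{2S}N=1+\widetilde\Delta+\mathcal R+o(1),\qquad\mathcal R=\log\frac{\mathrm{Tr}\,FK}N-\frac1N\log\det F.$$
We must prove that $\mathcal R\ge-o(1)$. The difficulty is that $F$ is arbitrary and may have a few very large eigenvalues, so $\mathrm{Tr}\,FK$ need not concentrate.

Let $f_1\ge\dots\ge f_N$ be the eigenvalues of $F$, and let $\kappa_i$ be the diagonal elements of $K$ in the corresponding eigenbasis. Fix a small $\epsilon$ and put $n=\lceil\epsilon N\rceil$. Let $F'$ be $F$ with its eigenvalues capped at $f_n$, and set $\Pi=F'/\mathrm{Tr}F'$, so that $\|\Pi\|\le1/n$. The inequality of arithmetic and geometric means gives two bounds:
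$$
\begin{aligned}
\log\frac{\mathrm{Tr}\,FK}N&\ge\log\frac nN+\frac1n\sum_{i\le n}\log(f_i\kappa_i),\\
\log\frac{\mathrm{Tr}\,FK}N&\ge\log\frac{\mathrm{Tr}\,F'K}N\ge\frac1{N-n}\sum_{i>n}\log f_i+\log\mathrm{Tr}\,\Pi K.
\end{aligned}
$$
Combining them with weights $n/N$ and $1-n/N$ eliminates the $f_i$:
$$\mathcal R\ge\frac nN\log\frac nN+\frac1N\sum_{i\le n}\log\kappa_i+\Big(1-\frac nN\Big)\log\mathrm{Tr}\,\Pi K. \tag{26}$$

By Hadamard's inequality and interlacing, $\prod_{i\le n}\kappa_i$ is at least the product of the $n$ smallest $\tilde v_t$. The second term of (26) is therefore at least
$$-\sqrt\epsilon-\big\langle(-\log\tilde v-\epsilon^{-1/2})_+\big\rangle-o(1).$$

For the third term, fix $\ell$ and put $V_\ell=\mathrm{diag}(\min(\tilde v_t,\ell))$. Then $K\succeq(OV_\ell^{-1}O^\top)^{-1}$. By the Schur complement formula, the latter matrix equals $OV_\ell O^\top$ minus a positive matrix of rank at most $k$ and norm at most $\ell$. Hence
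$$\mathrm{Tr}\,\Pi K\ge\sum_t\pi_t\min(\tilde v_t,\ell)-\frac{k\ell}n,\qquad\pi_t=(O^\top\Pi O)_{tt}.$$
The $\pi_t$ depend only on $Z$, lie in $[0,1/n]$, and sum to one. Given $Z$, the sum above has variance at most $\ell^2/n$. Its conditional mean falls short of $1$ by a nonnegative quantity whose expectation is at most $(T/n)\langle(\tilde v-\ell)_+\rangle$. Letting $N\to\infty$ and then $\ell\to\infty$ shows that $\mathrm{Tr}\,\Pi K\ge1-o(1)$.

Letting $\epsilon\to0$ in (26) now proves (24).

#### 3. Absence of the Marčenko-Pastur law

Suppose that the DOS of $\widehat E$ converges to $\rho_{MP}$. Take the samples for different $N$ independent, pass to a subsequence along which the convergence is almost sure, and condition on the matrices $A$ in (25).

If a fraction $\epsilon\le1/4$ of the eigenvalues of $A$ exceeded $25$, then by (b) the same fraction of those of $\widehat E$ would exceed $5$. This is impossible, so the DOS of $A$ is tight. By (a), any limit law satisfies $\langle v/(1-vG)\rangle=1/(1-G)$ on an open set of values of $G$, which forces $v=1$. The DOS of $FK$ thus converges to a unit mass at $1$.

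Now redraw the $\zeta_t$ independently, conditionally on $Z$. This gives $\zeta'_t$, $\widetilde V'$ and $K'$, and the DOS of $FK'$ has the same limit. On a subspace of codimension $o(N)$, the quadratic forms $K^{-1}$ and $K'^{-1}$ both agree with $F$ up to a factor $1+o(1)$. Applying $O^\top$, we find a subspace of $\mathbb R^T$ of codimension $o(N)$ on which
$$x^\top\widetilde V^{-1}x=(1+o(1))\,x^\top\widetilde V'^{-1}x.$$
But the ratio of these two forms exceeds $2$ on the coordinate subspace $\{t:\zeta_t>2\zeta_t'\}$, whose dimension is proportional to $T$. The two subspaces must intersect non-trivially. This contradiction completes the proof of Result 4.

### C. Application: ignoring a few stocks

The bound (24) comes from equivariance, and the data contain enough information to beat it. Compute the Maximum Likelihood weights from the first $N-m$ stocks only, with $m$ fixed. Then use these weights to form the full $N\times N$ matrix $E^{(m)}=T^{-1}\sum_tw_tr^tr^{t\top}$.

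To analyze $E^{(m)}$, choose the square root in (1) lower triangular. For any $C$, the weights are then those of the MLE built from the first $N-m$ rows of $X$, a problem with surplus $k+m$. The matrix $C^{-1}E^{(m)}$ has the eigenvalues of (3), and the upper-left block of (3) is this smaller MLE. Interlacing, Result 1 and Eq. (21) give the following.

**Result 5.** *Whatever $C$ is, the DOS of $C^{-1}E^{(m)}$ converges to $\rho_{\mu,k+m}$, and $S(E^{(m)};C)/N\to(1+\Delta_{\mu,k+m})/2$.*

Ignoring one stock in the weights is therefore worth exactly one extra day of data. Any $m>\mu-k$ removes the power-law tail, even at $T=N$. By (22), some finite $m$, depending only on $\mu$ and $k$, gives $\Delta_{\mu,k+m}<\widetilde\Delta$. The estimator $E^{(m)}$ then beats every equivariant estimator by an amount of order $N$.

That giving up equivariance can help is an old observation of James and Stein [21], for Gaussian data. The mechanism here is different: the few stocks left out make the daily volatility measurable.

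## IV. Conclusion

The passage from the Wishart-Student spectrum to the Marčenko-Pastur spectrum takes place in a window that is invisible at fixed $Q$. In this window the likelihood equation is dual to a problem of dimension $T-N$, and volatility noise is removed in three stages. The power-law tail disappears for $T-N>\mu$, the bulk is restored when $T-N\to\infty$, and the outliers vanish at $T-N\simeq2\log N/(1-\log2)$.

With a bounded surplus, no equivariant estimator reaches the Gaussian spectrum or the Gaussian entropy. The best possible entropy in this class is attained by the Bessel weights (23), and is strictly smaller than that of Maximum Likelihood.

We have not determined the fluctuations of $\lambda_1$ for $k>\mu$. Nor have we treated the second benchmark of [1], the entropy between two independent empirical matrices, which at $Q=1$ is governed by the smallest eigenvalues. The representation (9) should be a useful starting point for both questions.
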